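\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\Err}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}

\title{\textbf{Sharp asymptotic limits on target detection with higher-order measurement correlations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlated sensory noise can help an observer detect a target among distractors. Bhardwaj, Carroll, Ma and Josi\'c analyzed this effect when both the distractors and the noise are equicorrelated Gaussian vectors. We ask how large the benefit can be if the noise need only agree with their model on every set of $k$ measurements. We fix the variances and the correlation coefficients, the latter in $[0,1)$, and let the number of stimuli, $N$, grow. With one target, performance tends to chance for jointly Gaussian noise with any correlation matrix. Without joint Gaussianity there is a sharp threshold at $k=CN/\log N$, where $C$ is the capacity of a Gaussian channel in which the measurement noise is the signal and the distractors are the interference. Below the threshold, some noise distribution makes the error tend to zero. Above it, performance tends to chance for all of them. For $n=o(N)$ targets and $k=o(N)$ above the threshold, the smallest possible error is $\frac12\exp(-Cn/\log N)+o(1)$. For fixed $n$ and $1\ll k\ll N/\log N$, it is $\exp(-(1+o(1))nCN/k)$. Each result combines a construction with a matching lower bound that holds for all admissible noise distributions and all decision rules.
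\end{abstract}

\section{Introduction}

An observer who searches a cluttered scene must decide whether any of many imprecise measurements came from a target. Ideal observer models quantify how well this can be done, and serve as a benchmark for human performance \citep{Ma2011,Mazyar2012,Bhardwaj2016}. Such a model specifies the joint distribution of the noise in all measurements. Data, however, can constrain only the distributions of small groups of measurements. It is therefore useful to know how much these constraints imply about performance.

\citet{Bhardwaj2015} replaced the usual independent noise by Gaussian noise with a common correlation coefficient, $\rho_x$. The distractors in their task have a common correlation coefficient, $\rho_s$. They showed that a single target is detected perfectly if $\rho_s=\rho_x=1$, and that several targets are detected perfectly if $\rho_x=1$. For one target, weak noise, a fixed number of stimuli and $\rho_s<1$, they found that $\rho_x$ drops out of the decision rule at leading order. They pointed out that Gaussianity is itself open to doubt, and they left heterogeneous and negative correlations aside.

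Favorable noise has been studied in other tasks. \citet{Hu2014} optimized noise covariance matrices for several measures of coding accuracy, and \citet{daSilveira2014} showed that pairwise correlations can greatly reduce discrimination errors. Gaussian correlations can also make a sparse mean shift easier to detect \citep{Hall2010,Kotekal2021}. Closest to our question, \citet{Cain2013} and \citet{CaycoGajic2014} compared model populations with equal pairwise statistics and different higher-order statistics, and found substantial differences in performance. These comparisons concern particular families of distributions. Extremal questions over all $k$-wise independent distributions have been studied for Boolean functions \citep{Benjamini2012}, also after the addition of noise \citep{Haramaty2018}. We know of no earlier bound of this kind for target detection among random distractors.

Here we keep the task of \citet{Bhardwaj2015}, and optimize over every noise distribution that agrees with theirs on all sets of $k$ measurements. For large set sizes, $N$, and $k=o(N)$, we determine the best possible performance except in a narrow window around one critical value of $k$. The gain can be as large as the difference between chance and perfect performance. This happens even with one target, independent distractors, and noise that is exactly independent on groups whose size is a small constant multiple of $N/\log N$.

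The explanation is that signal and noise exchange roles. The measurement of a target consists of noise alone, so an observer who knows the noise can recognize the target. Information about the noise reaches the observer through the other measurements, where it is corrupted by the distractors. The capacity of this channel determines the leading constant in each of our theorems.

\section{Model description}

A trial contains $N$ stimuli, indexed by $[N]=\{1,\dots,N\}$. Targets are present ($T=1$) or absent ($T=0$) with equal probability. Let $L$ be a uniformly chosen subset of $[N]$ of size $n\geq1$. The stimuli and their measurements are
\begin{equation}\label{eq:model}
s_j=\begin{cases}0,& T=1\text{ and }j\in L,\\ m+z_j,&\text{otherwise},\end{cases}
\qquad x_j=s_j+\xi_j .
\end{equation}
Here $m\sim\N(0,\rho_s\sigma_s^2)$, each $z_j\sim\N(0,(1-\rho_s)\sigma_s^2)$, and the noise vector $\xi$ has law $\mu$. The variables $T,L,m,z_1,\dots,z_N,\xi$ are independent. Distractors thus have variance $\sigma_s^2$ and correlation $\rho_s$, and the noise does not depend on the stimulus.

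The model of \citet{Bhardwaj2015} is the case $\mu=\N(0,\Sigma_x)$, where $\Sigma_x$ has diagonal entries $\sigma_x^2$ and off-diagonal entries $\rho_x\sigma_x^2$. For $1\le k\le N$ we consider the larger class
\[
\M_k=\{\mu:\ \text{every marginal of $\mu$ on $k$ coordinates equals that of }\N(0,\Sigma_x)\}.
\]
If $\mu\in\M_k$, then any $k$ measurements have exactly the same distribution as in the Gaussian model, for every stimulus. When $\rho_x=0$, this is the class of $k$-wise independent noise with $\N(0,\sigma_x^2)$ marginals.

An ideal observer knows $\mu$ and all parameters. A decision rule is a Borel set $D\subset\R^N$ on which the observer reports ``target present''. The error of the ideal observer, and its best value over the class, are
\[
\Err(\mu)=\inf_D\frac{\PP(x\in D\mid T=0)+\PP(x\notin D\mid T=1)}2,
\qquad \Err_k^*=\inf_{\mu\in\M_k}\Err(\mu).
\]
Chance performance corresponds to error $1/2$.

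\emph{Throughout, $\sigma_s,\sigma_x>0$ and $\rho_s,\rho_x\in[0,1)$ are fixed, and $N\to\infty$.} The integers $n$ and $k$ may depend on $N$. Logarithms are natural. We write
\begin{equation}\label{eq:C}
c_s=\sigma_s^2(1-\rho_s),\qquad c_x=\sigma_x^2(1-\rho_x),\qquad
C=\frac12\log\Bigl(1+\frac{c_x}{c_s}\Bigr).
\end{equation}
The number $C$ is the capacity of a Gaussian channel with signal power $c_x$ and noise power $c_s$ \citep{Shannon1949}.

\section{Results}

We first record two situations in which dependence in the noise does not rescue performance at large set sizes. They provide the baseline for the theorems that follow.

\begin{proposition}\label{prop:gauss}
\textup{(a)} Suppose that $\xi=\xi'+\tau\xi''$, where $\xi'$ is arbitrary, $\xi''$ is an independent standard normal vector, and $0<\tau=\tau_N\le\sigma_x$. If $n^2=o(N\tau)$, then $\Err(\mu)\to1/2$. In particular, $\Err(\N(0,\Sigma_x))\to1/2$ whenever $n=o(\sqrt N)$.

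\textup{(b)} If $n=1$, then $\Err(\N(0,\Sigma))\to1/2$ uniformly over all positive semidefinite matrices $\Sigma$ with diagonal entries $\sigma_x^2$.
\end{proposition}

The proof is in Appendix~\ref{app:gauss}. Part (b) allows heterogeneous, negative and perfect correlations. Any limiting improvement for a single target must therefore come from noise that is not jointly Gaussian.

\subsection{Single target, $n=1$}

Such an improvement is possible, and we can locate the order of the marginal constraints at which it disappears.

\begin{theorem}\label{thm:one}
Let $n=1$ and fix $\varepsilon\in(0,1)$. Then
\[
\Err_k^*\longrightarrow
\begin{cases}
0,& \text{if } k\le(1-\varepsilon)\,CN/\log N,\\[2pt]
1/2,& \text{if } k\ge(1+\varepsilon)\,CN/\log N.
\end{cases}
\]
\end{theorem}

This is a special case of Theorem~\ref{thm:many} below. The threshold has a simple heuristic explanation. Suppose that the observer can confine each $\xi_j$ to a set of length about $1/Q$. A target measurement falls in its set, while a distractor measurement does so with probability about $1/Q$. Detection is reliable once $Q$ is somewhat larger than $N$. The observer therefore needs about $\log N$ nats of information about each coordinate of the noise.

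Apart from their common component, any $k$ coordinates are independent, so the total requirement is at least $k\log N$ nats. This amount also suffices if the fine digits of the $\xi_j$ are the values of a random polynomial of degree less than $k$. The coarse digits of the noise can carry a codeword that describes the polynomial, and about $CN$ nats survive the addition of the distractors. The two amounts balance when $k\log N=CN$.

Appendix~\ref{app:construction} carries out this construction while keeping all marginals of order $k$ exactly Gaussian. The lower bound needs more than this count, because an ideal observer can pool weak evidence from many locations in an arbitrary way. It is proved in Appendix~\ref{app:lower}.

\subsection{A fixed number of targets}

Well below the threshold, the same capacity determines how fast the error can vanish.

\begin{theorem}\label{thm:rate}
Fix $n\ge1$. If $k\to\infty$ and $k=o(N/\log N)$, then
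\[
\Err_k^*=\exp\Bigl(-(1+o(1))\,\frac{nCN}{k}\Bigr).
\]
If $k\ge\max(4,n+1)$ is fixed, then $-\log\Err_k^*$ is of order $N$.
\end{theorem}

In terms of the heuristic above, the resolution $Q$ is now about $e^{CN/k}$, and a false alarm requires $n$ accidental matches. For any fixed $k$, there is thus noise whose marginals of order $k$ are those of the Gaussian model and whose error is exponentially small in the set size. Under the Gaussian model itself the error tends to $1/2$.

\subsection{Larger numbers of targets}

Above the threshold the observer cannot learn enough about every coordinate of the noise. The available information can still be concentrated on a subset of locations. This becomes useful when there are enough targets for one of them to fall in that subset.

\begin{theorem}\label{thm:many}
Let $1\le n=o(N)$ and fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[\textup{(a)}] If $k\le(1-\varepsilon)CN/\log N$, then $\Err_k^*\to0$.
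\item[\textup{(b)}] If $k=o(N)$, then $\Err_k^*\le\frac12\exp(-Cn/\log N)+o(1)$.
\item[\textup{(c)}] If $k\ge(1+\varepsilon)CN/\log N$, then $\Err_k^*\ge\frac12\exp(-Cn/\log N)-o(1)$.
\end{enumerate}
In particular, if $(1+\varepsilon)CN/\log N\le k=o(N)$, the best possible proportion of correct responses is
\begin{equation}\label{eq:curve}
1-\Err_k^*=1-\frac12\Bigl(1+\frac{c_x}{c_s}\Bigr)^{-n/(2\log N)}+o(1).
\end{equation}
\end{theorem}

At a cost of $\log N$ nats per location, the observer can monitor a fraction $C/\log N$ of the display. All $n$ targets escape this region with probability about $\exp(-Cn/\log N)$, which gives Eq.~\eqref{eq:curve}. Part (c) shows that no other noise distribution or decision rule does better in the limit.

The leading term in Eq.~\eqref{eq:curve} does not depend on $k$. Throughout this range, the number of targets needed for a nontrivial advantage is of order $\log N$. By Proposition~\ref{prop:gauss}, the Gaussian model needs at least order $\sqrt N$ targets.

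\section{Discussion}

We have determined how far performance in the task of \citet{Bhardwaj2015} can be improved, at large set sizes, without changing the low-order statistics of the measurements. For a single target, the prediction that performance falls to chance does not follow from the marginals of any fixed order. It does follow from the marginals of order $(1+\varepsilon)CN/\log N$.

The dependence on the parameters is also instructive. Stimulus correlations increase $C$, in agreement with the intuition that similar distractors make search easier. However, $C$ increases with $\sigma_x$ and decreases with $\rho_x$. Variance that is shared by all measurements occupies a single direction and can carry little information about the rest of the noise. Pairwise and higher-order correlations therefore compete for the same variance.

Our constructions establish limits and are not proposed as models of neural responses. They use a random codebook and exhaustive decoding, and they need not be invariant under permutations of the locations. They also require high precision. This last feature is unavoidable: by Proposition~\ref{prop:gauss}(a), a component of independent normal noise with standard deviation much larger than $1/N$ returns single-target performance to chance. Noise that cannot be removed by any readout plays a similar role in population codes \citep{MorenoBote2014}. Finally, the theorems are asymptotic, and make no quantitative prediction for displays with a handful of items.

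Two ranges of $k$ remain open. We have not described the window $k=(1+o(1))CN/\log N$. When $k$ is proportional to $N$, the lower bound in Theorem~\ref{thm:many}(c) still holds, but we have not determined the optimal performance for $n$ of order $\log N$ or larger.

\appendix
\section*{Appendices}

We rescale all variables so that $c_s=1$. Then $z$ is a standard normal vector and $C=\frac12\log(1+c_x)$. We denote the standard normal density and distribution function by $\varphi$ and $\Phi$. For $u\in\R^N$, let $\bar u$ be the mean of its coordinates, $\tilde u=u-\bar u\one$, and $u_I=(u_j)_{j\in I}$. The vector $y^{I\leftarrow u}$ is obtained from $y$ by replacing $y_I$ with $u_I$. We write $|S|$ for the cardinality of a finite set and $\operatorname{vol}S$ for Lebesgue measure. Constants may depend on the fixed model parameters.

\section{Construction of favorable noise}\label{app:construction}

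All upper bounds on $\Err_k^*$ follow from one statement, in which $J$ is the set of monitored locations.

\begin{proposition}\label{prop:code}
Fix $R\in(0,C)$ and an integer $\ell\ge1$. There are constants $\kappa,c,K>0$ such that the following holds for all large $N$. Let $1\le n\le N$, $1\le k\le\kappa N$ and $h\ge1$ be integers, let $Q\ge N$ be a power of two, and let $J\subset[N]$. If
\begin{equation}\label{eq:budget}
(h+2)\log Q\le RN\qquad\text{and}\qquad\min(k,|J|)\le h,
\end{equation}
then
\begin{equation}\label{eq:upper}
\Err_k^*\le\frac12\PP(|L\cap J|<\ell)+\Bigl(\frac{KN\log Q}{Q}\Bigr)^{\ell}+Ke^{-cN/n}.
\end{equation}
\end{proposition}

The proof combines three classical tools: random polynomials as a source of limited independence \citep{Joffe1974}, random Gaussian codes \citep{Shannon1949}, and masking by a linear code \citep{Ozarow1984}.

\subsection{The noise distribution}

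Put $\eta=(C-R)/3$ and $g=\sqrt{c_x}\,\Phi^{-1}$ on $(0,1)$. Let $g_q$ be obtained by averaging $g$ over each cell $(i/q,(i+1)/q)$. Since $g_q\to g$ in $L^2$, we can fix a prime $q$ with $4\|g-g_q\|_2^2\le\eta/2$. If $V$ and $V'$ are each uniform on $(0,1)$ and almost surely lie in the same cell, the triangle inequality gives
\begin{equation}\label{eq:cell}
\E\,(g(V)-g(V'))^2\le\eta/2 .
\end{equation}
We label the elements of the fields $\F_q$ and $\F_Q$ by $0,\dots,q-1$ and $0,\dots,Q-1$, and write $\oplus$ for addition in either field.

\paragraph{The mask.} Let $p$ be the least integer with $q^p>(eqN/k)^k$. Following \citet{Varshamov1957}, choose $N$ vectors in $\F_q^p$ one at a time, each outside the span of every set of at most $k-1$ earlier vectors. This is possible because at most $\sum_{i<k}\binom Ni q^i\le(eqN/k)^k$ vectors are excluded at each step. Any $k$ of the chosen vectors are linearly independent. Their inner products with a uniform element of $\F_q^p$ therefore form a random vector $r\in\F_q^N$, any $k$ coordinates of which are independent and uniform. Its support, $\mathcal R$, satisfies
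\[
|\mathcal R|\le q^p\le q(eq/\kappa)^{\kappa N}\le e^{\eta N}
\]
if $\kappa$ is small and $N$ is large.

\paragraph{The message.} Let $\zeta\sim\N(0,\rho_x\sigma_x^2)$ and $A=\sigma_x\log Q$. For large $N$ we can partition $[-A,A]$ into fewer than $Q^2$ intervals of length at most $1/Q$. Let $B$ be the interval that contains $\zeta$, with $B=\emptyset$ if $|\zeta|>A$. Let $f$ be a uniform polynomial of degree less than $h$ over $\F_Q$. The message is $w=(f,B)$. It takes at most $Q^{h+2}\le e^{RN}$ values.

\paragraph{The codebook.} A codebook consists of a vector $d\in\F_Q^N$ and, for each possible message $w$, vectors $a(w)\in\F_q^N$ and $U'(w)\in(0,1)^N$. It is the same on every trial and is known to the observer.

\paragraph{The noise.} Fix distinct $\alpha_1,\dots,\alpha_N\in\F_Q$. On each trial, draw independently $\zeta$, $f$, $r$, a uniform vector $U\in(0,1)^N$, and uniform symbols $b_j\in\F_Q$ for $j\notin J$. For $j\in J$ put $b_j=f(\alpha_j)\oplus d_j$. Define
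\begin{equation}\label{eq:noise}
V_j=\frac1q\Bigl((a_j(w)\oplus r_j)+\frac{b_j+U_j}{Q}\Bigr),\qquad \xi_j=\zeta+g(V_j).
\end{equation}

For \emph{every} codebook, the law of $\xi$ belongs to $\M_k$. To see this, take $I\subset[N]$ with $|I|=k$. By Eq.~\eqref{eq:budget}, $|I\cap J|\le h$. Polynomial interpolation shows that $b_I$ is uniform on $\F_Q^I$, and it is independent of $(\zeta,U)$. Given $(\zeta,f,b,U)$, the mask makes $(a_j(w)\oplus r_j)_{j\in I}$ uniform on $\F_q^I$. Hence $V_I$ is uniform on $(0,1)^I$ and independent of $\zeta$, which gives the required law of $\xi_I$.

We now choose all entries of the codebook independently and uniformly. It suffices to bound the average error over codebooks, since some codebook does at least as well as the average. In the next two subsections, probabilities include this choice.

\subsection{Recovering the message}

For each message $w'$ and each $r'\in\mathcal R$, define a template by
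\[
t_j(w',r')=g\Bigl(\frac{(a_j(w')\oplus r'_j)+U'_j(w')}{q}\Bigr).
\]
Call $w'$ a candidate if $\|\tilde x-t(w',r')\|^2\le(1+\eta)N$ for some $r'\in\mathcal R$. We claim that, under either value of $T$, the true message is the only candidate except with probability $Ke^{-cN/n}$. The constants $K$ and $c$ may change from line to line.

Given $(w,r)$, the vectors $a(w)$, $b$, $U$ and $U'(w)$ are independent and uniform. For $b$ this is due to the random shift $d$. The pairs $(g(V_j),t_j(w,r))$ are therefore independent and identically distributed. Each entry is $\N(0,c_x)$, and Eq.~\eqref{eq:cell} applies to their difference.

Put $y=g(V)+z$, which has law $\N(0,(1+c_x)\Id)$. The variables $(y_j-t_j(w,r))^2$ are independent, with mean at most $1+\eta/2$. Each is the square of a sum of three normal variables with fixed variances, so they have an exponential moment that is bounded uniformly in $Q$. By Bernstein's inequality, outside an event of probability $Ke^{-cN}$,
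\begin{equation}\label{eq:ytypical}
\|y\|^2\ge(1+c_x-\eta/2)N,\qquad \|y-t(w,r)\|^2\le(1+3\eta/4)N .
\end{equation}

We have $x=y+(\zeta+m)\one-v$, where $v_j=m+z_j$ at targets and $v_j=0$ elsewhere. Thus $\|\tilde x-y\|\le\sqrt N|\bar y|+\|v\|$. By Jensen's inequality,
\[
\E\exp\bigl(\|v\|^2/(4n\sigma_s^2)\bigr)\le\E\exp\bigl((m+z_1)^2/(4\sigma_s^2)\bigr)=\sqrt2 .
\]
Also $\sqrt N\bar y\sim\N(0,1+c_x)$. For any fixed $\theta>0$ it follows that $\|\tilde x-y\|\le\theta\sqrt N$ except with probability $Ke^{-cN/n}$. Taking $\theta$ small and using Eq.~\eqref{eq:ytypical}, we obtain, with an exceptional probability of the same form,
\begin{equation}\label{eq:xtypical}
\|\tilde x\|^2\ge(1+c_x-\eta)N,\qquad \|\tilde x-t(w,r)\|^2\le(1+\eta)N .
\end{equation}
The second inequality says that $w$ is a candidate.

Given $w$ and $x$, each template $t=t(w',r')$ with $w'\ne w$ has law $\N(0,c_x\Id)$. When the first inequality in Eq.~\eqref{eq:xtypical} holds, Markov's inequality gives
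\begin{align*}
\PP\bigl(\|\tilde x-t\|^2\le(1+\eta)N\bigm| w,x\bigr)
&\le e^{(1+\eta)N/2}\,\E\bigl[e^{-\|\tilde x-t\|^2/2}\bigm|w,x\bigr]\\
&=e^{(1+\eta)N/2}(1+c_x)^{-N/2}\exp\Bigl(-\frac{\|\tilde x\|^2}{2(1+c_x)}\Bigr)
\le e^{-(C-\eta)N}.
\end{align*}
There are at most $e^{(R+\eta)N}$ templates. The probability that Eq.~\eqref{eq:xtypical} holds and a false candidate exists is therefore at most $e^{-\eta N}$. This proves the claim.

\subsection{Detecting the targets}

For $\beta\in\F_Q$, let
\[
S(\beta)=[-A,A]\cap\Bigl\{g\Bigl(\frac{i+(\beta+u)/Q}{q}\Bigr):\ i\in\{0,\dots,q-1\},\ 0<u<1\Bigr\}.
\]
These $Q$ sets are disjoint, and each is a union of at most $q$ intervals. For $j\in J$ define a window as the sum of sets
\[
F_j(w)=B+S(f(\alpha_j)\oplus d_j).
\]
The observer reports ``target present'' if there is a unique candidate $\hat w$ and $x_j\in F_j(\hat w)$ for at least $\ell$ indices $j\in J$. At a cost of $Ke^{-cN/n}$ in the error, we may analyze this rule with the true message $w$ in place of $\hat w$.

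Suppose that $T=1$ and $|L\cap J|\ge\ell$, and consider the first $\ell$ indices in $L\cap J$. At each of them $x_j=\zeta+g(V_j)$. This lies in $F_j(w)$ unless $|\zeta|>A$ or $|g(V_j)|>A$. The conditional probability of a miss is thus at most $2(\ell+1)e^{-(\log Q)^2/2}$, which is at most $Q^{-\ell}$ for large $N$.

Suppose that $T=0$, and condition on everything except $z$. The events $\{x_j\in F_j(w)\}$, $j\in J$, are then independent. Since $\varphi\le1$, their probabilities are at most
\[
\operatorname{vol}F_j(w)\le\operatorname{vol}S(b_j)+q/Q .
\]
The $b_j$ are independent and uniform, and $\E\operatorname{vol}S(b_j)\le2A/Q$. A union bound over sets of $\ell$ indices bounds the probability of a false alarm by $(N(2A+q)/Q)^\ell$. Together these estimates prove Proposition~\ref{prop:code}. \qed

\subsection{Upper bounds in Theorems~\ref{thm:rate} and~\ref{thm:many}}\label{app:apply}

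For Theorem~\ref{thm:many}, take $\ell=1$ and a power of two $Q\in[N\log^2N,\,2N\log^2N]$. Then $\log Q=(1+o(1))\log N$, and the last two terms in Eq.~\eqref{eq:upper} tend to zero.

For part (a), take $R=(1-\varepsilon/2)C$, $h=k$ and $J=[N]$. Eq.~\eqref{eq:budget} holds for large $N$, and the first term in Eq.~\eqref{eq:upper} vanishes.

For part (b), take any $R\in(0,C)$, $h=\lfloor RN/\log Q\rfloor-2$ and $J=\{1,\dots,h\}$. Then
\[
\PP(L\cap J=\emptyset)\le(1-h/N)^n\le\exp\bigl(-(R+o(1))n/\log N\bigr).
\]
The result follows because $\sup_{t\ge0}|e^{-Rt}-e^{-Ct}|\to0$ as $R\to C$.

For Theorem~\ref{thm:rate}, take $R\in(0,C)$, $\ell=n$, $h=k$ and $J=[N]$. Let $Q$ be the largest power of two with $(k+2)\log Q\le RN$. Since $k=o(N/\log N)$, we have $Q\ge N$ for large $N$, and
\[
\Err_k^*\le\exp\Bigl(-(R+o(1))\frac{nN}{k+2}\Bigr)+Ke^{-cN/n}.
\]
For fixed $k$ this is exponentially small in $N$. If $k\to\infty$, the second term is negligible, and we let $R\uparrow C$.

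\section{Lower bounds for arbitrary noise}\label{app:lower}

Put $\lambda=(2\pi c_x)^{-1/2}$. If $\mu\in\M_k$ and $|I|\le k$, then $\xi_I$ has the law of independent $\N(0,c_x)$ variables with a common, independent shift. Hence
\begin{equation}\label{eq:density}
\xi_I\text{ has a density bounded by }\lambda^{|I|}.
\end{equation}

\subsection{Three lemmas}

The first lemma is a form of the sphere-packing argument of \citet{Shannon1949}. It says that the measurements cannot confine the noise to a set of prior probability much smaller than $e^{-CN}$. For $\Gamma\subset\R^N\times\R^N$, write $\Gamma_y=\{u:(u,y)\in\Gamma\}$.

\begin{lemma}\label{lem:sphere}
Fix $C'>C$ and a nonnegative sequence $\gamma_N\to0$. Let $\xi\sim\mu\in\M_4$ and $m\in\R$. Suppose that, given $\xi=u$, the vector $Y$ has a density bounded by
\[
e^{\gamma_NN}\prod_{j=1}^N\varphi(y_j-u_j-m).
\]
If $\Gamma$ is a Borel set with $\mu(\Gamma_y)\le e^{-C'N}$ for all $y$, then $\PP((\xi,Y)\in\Gamma)=o(1)$. The convergence is uniform in $\mu$, $m$, $\Gamma$ and the conditional law of $Y$.
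\end{lemma}

\begin{proof}
After a translation we may assume $m=0$. Choose $\eta\in(0,1)$ such that $v=1+c_x+2\eta$ satisfies $\frac12\log v+\frac\eta2<C'$. Let
\[
\mathcal T=\{u:\ |\bar u|\le N,\ \|\tilde u\|^2\le(c_x+\eta)N\}.
\]
The mean and variance of $\|\tilde\xi\|^2$ depend only on marginals of order four. They therefore have their Gaussian values, $(N-1)c_x$ and $2(N-1)c_x^2$. Also $\E\bar\xi^2\le\sigma_x^2$. Chebyshev's inequality gives $\mu(\mathcal T^c)=O(1/N)$.

Fix $u\in\mathcal T$ and put $y=u+z$. We have $\|\tilde y\|^2\le\|\tilde u\|^2+2\langle\tilde u,z\rangle+\|z\|^2$. By normal and chi-square tail bounds, outside an event of probability $Ke^{-cN}$, with $K,c>0$ independent of $u$,
\[
\|z\|^2\ge(1-\eta)N\qquad\text{and}\qquad y\in Z:=\{y:\ |\bar y|\le2N,\ \|\tilde y\|^2\le vN\}.
\]
The set $Z$ is the product of an interval of length $4N^{3/2}$ and a ball of radius $\sqrt{vN}$ in dimension $N-1$. On this ball the density of $\N(0,v\Id)$ is at least $(2\pi v)^{-(N-1)/2}e^{-N/2}$. Hence $\operatorname{vol}Z\le4N^{3/2}(2\pi ev)^{N/2}$. Where $\|z\|^2\ge(1-\eta)N$, the density of $z$ is at most $(2\pi e)^{-N/2}e^{\eta N/2}$. By Fubini's theorem,
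\begin{align*}
\PP\bigl(\xi\in\mathcal T,\ (\xi,\xi+z)\in\Gamma\bigr)
&\le Ke^{-cN}+(2\pi e)^{-N/2}e^{\eta N/2}\int_Z\mu(\Gamma_y)\,dy\\
&\le Ke^{-cN}+4N^{3/2}v^{N/2}e^{\eta N/2}e^{-C'N}.
\end{align*}
This is exponentially small. Replacing $\xi+z$ by $Y$ multiplies the bound by at most $e^{\gamma_NN}$. Adding $\mu(\mathcal T^c)$ completes the proof.
\end{proof}

The second lemma shows that a set of noise vectors that is not too improbable supports a distribution that is diffuse outside a few coordinates. Conditioning on a maximal set of overly likely coordinates is an idea from \citet{Goos2016}; see also \citet{Coretti2018}. Here it is applied to continuous variables of which only the marginals of order $k$ are controlled.

\begin{lemma}\label{lem:dense}
Let $\mu\in\M_k$ and $M>\lambda$, and let $h\ge1$ be an integer with $h+n\le k$. Suppose that a Borel set $G$ satisfies $\mu(G)>(\lambda/M)^h$. Then there are a set $J\subset[N]$ with $|J|<h$ and a probability measure $\nu$ with $\nu(G)=1$ that have the following property. For every nonempty $I\subset[N]\setminus J$ with $|I|\le n$, the marginal of $\nu$ on $I$ has a density bounded by $M^{|I|}$.
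\end{lemma}

\begin{proof}
For $|I|\le k$, let $p_I$ be the density of $u_I$ under $\mu(\cdot\mid G)$. By Eq.~\eqref{eq:density}, $p_I\le\lambda^{|I|}/\mu(G)$ almost everywhere. Call $I$ heavy if $|I|\le k$ and $p_I\ge M^{|I|}$ on a set of positive volume. We count the empty set as heavy, with $p_\emptyset=1$. A heavy set satisfies $\mu(G)\le(\lambda/M)^{|I|}$, and so has fewer than $h$ elements.

Let $J$ be a heavy set of largest cardinality. For $I$ as in the statement, $J\cup I$ has at most $k$ elements and is not heavy. Thus $p_{J\cup I}<M^{|J|+|I|}$ almost everywhere. If $J=\emptyset$, take $\nu=\mu(\cdot\mid G)$. Otherwise, for almost every $a$ with $p_J(a)\ge M^{|J|}$, the conditional law of $\mu(\cdot\mid G)$ given $u_J=a$ is carried by $G$. By Fubini's theorem, its marginal densities satisfy
\[
p_{J\cup I}(a,\cdot)/p_J(a)\le M^{|I|}
\]
almost everywhere, for all of the finitely many sets $I$. Take $\nu$ to be one of these conditional laws.
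\end{proof}

The third lemma is the standard second-moment bound in terms of the overlap of two random sets \citep{AddarioBerry2010,AriasCastro2012}. We need a version in which the inserted values may be dependent.

\begin{lemma}\label{lem:plant}
Let $X$ have a product law $\pi$ on $\R^N$, and let $L$ be a uniform subset of size $n$ of $W\subset[N]$. Let $u$ be a random vector such that, for every $I\subset W$ with $|I|\le n$, the law of $u_I$ is at most $H^{|I|}$ times the law of $X_I$. If $X,L,u$ are independent, then for every Borel set $D$,
\[
\bigl|\PP(X^{L\leftarrow u}\in D)-\PP(X\in D)\bigr|\le\tfrac12\bigl(e^{Hn^2/|W|}-1\bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\Lambda_I\le H^{|I|}$ be the density of the law of $u_I$ relative to that of $X_I$, evaluated at $X_I$, and put $\Lambda_\emptyset=1$. The likelihood ratio of $X^{L\leftarrow u}$ relative to $X$ is the average, $\Lambda$, of $\Lambda_L$ over $L$. Fix two sets $L,L'$ and put $I=L\cap L'$. Given $X_I$, the variables $\Lambda_L$ and $\Lambda_{L'}$ are independent, and both have mean $\Lambda_I$. Therefore
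\[
\E\,\Lambda_L\Lambda_{L'}=\E\,\Lambda_I^2\le H^{|I|}.
\]
A fixed set of size $i$ is contained in a uniformly chosen $L'$ with probability at most $(n/|W|)^i$. For independent $L$ and $L'$ we obtain
\[
\E\Lambda^2\le\E\sum_{I\subset L\cap L'}H^{|I|}\le\sum_{i=0}^n\binom ni\Bigl(\frac{Hn}{|W|}\Bigr)^i\le e^{Hn^2/|W|}.
\]
The difference of probabilities is at most $\frac12\E|\Lambda-1|\le\frac12(\E\Lambda^2-1)^{1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many}(c)}

The assertion is trivial when $n/\log N\to\infty$. By passing to subsequences, we may assume that $n=O(\log N)$. Fix $\theta\in(0,1)$ small enough that
\[
C_\theta:=\frac{C+2\theta}{1-\theta}<(1+\varepsilon)C,
\]
and set
\[
M=\lambda N^{1-\theta},\qquad h=\Bigl\lceil\frac{C_\theta N}{\log N}\Bigr\rceil,\qquad
A=(\log N)^{1/4},\qquad \delta=2A\varphi(3A).
\]
Then $(\lambda/M)^h\le e^{-(C+2\theta)N}$, and $h+n\le k$ for large $N$. Also $\delta\to0$ and $\varphi(3A)=N^{-o(1)}$.

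Fix $\mu\in\M_k$ and a decision rule $D$. Since $\PP(|m|>A)\to0$, it suffices to work conditionally on a value of $m$ with $|m|\le A$. All estimates below are uniform in $\mu$, $D$ and this value.

\paragraph{Splitting the measurements.} We first extract from most distractor measurements a small component that does not depend on the noise. This is the usual minorization of a transition kernel, which \citet{Duc2014} used in a related way to compare models of information leakage. Let $\psi$ be the uniform density on $[-A,A]$, and let $O(u)=\{j:|u_j|>A\}$. For $j\notin O(u)$ and all real $t$,
\[
\varphi(t-u_j-m)\ge\delta\psi(t).
\]
Given $\xi=u$, draw independent variables $Y_j$ with densities
\[
\frac{\varphi(t-u_j-m)-\delta\psi(t)}{1-\delta}\quad(j\notin O(u)),\qquad\quad
\varphi(t-u_j-m)\quad(j\in O(u)).
\]
The vector $Y$ satisfies the assumption of Lemma~\ref{lem:sphere}, with $\gamma_N=-\log(1-\delta)$.

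For $y\in\R^N$ and $O\subset[N]$, let $\pi_{y,O}$ be the following product law. Start from $y$, and independently replace each coordinate outside $O$, with probability $\delta$, by a sample from $\psi$. Given $(\xi,Y)$, draw $X$ from $\pi_{Y,O(\xi)}$. Then, given $\xi$, the vector $X$ has the law of $\xi+m\one+z$. Thus $X$ is distributed as a target-absent measurement, and $X^{L\leftarrow\xi}$ as a target-present measurement.

For fixed $u$ and $y$, define
\[
\Delta(u,y)=\PP(X^{L\leftarrow u}\in D)-\PP(X\in D),\qquad X\sim\pi_{y,O(u)},
\]
where $L$ is uniform and independent of $X$. The error of the rule $D$ equals
\begin{equation}\label{eq:adv}
\tfrac12\bigl(1-\E\Delta(\xi,Y)\bigr).
\end{equation}

\paragraph{Few noise vectors give a large advantage.} Let $h'=h+\lfloor N/\log^2N\rfloor$, and let $p$ be the probability that $L$ meets a fixed set of $h'$ indices. We claim that, for large $N$, all $y$, and all $O$ with $|O|\le N/\log^2N$, the set
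\[
G=\{u:\ O(u)=O,\ \Delta(u,y)>p+\theta\}
\]
satisfies $\mu(G)\le e^{-(C+2\theta)N}$.

Suppose not. Lemma~\ref{lem:dense} provides $J$ and $\nu$. Put $W=[N]\setminus(J\cup O)$, so that $|W|\ge N-h'=(1-o(1))N$. Under $\nu$, the coordinates in $W$ lie in $[-A,A]$. On this interval, each factor of $\pi_{y,O}$ indexed by $W$ dominates $\varphi(3A)$ times Lebesgue measure. Lemma~\ref{lem:plant} therefore applies to $u\sim\nu$ and $\pi=\pi_{y,O}$, with
\[
H=M/\varphi(3A)=N^{1-\theta+o(1)}.
\]
Since $n=O(\log N)$, we have $Hn^2/|W|\to0$. Conditionally on $L\subset W$, the advantage averaged over $\nu$ is thus $o(1)$, uniformly in $y$ and $O$. The event $L\not\subset W$ has probability at most $p$. Hence
\[
\int\Delta(u,y)\,\nu(du)\le p+o(1).
\]
For large $N$ this contradicts $\nu(G)=1$, and the claim follows.

\paragraph{Such vectors are rarely encountered.} There are $e^{o(N)}$ sets $O$ with $|O|\le N/\log^2N$. By the claim, the set
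\[
\Gamma=\{(u,y):\ |O(u)|\le N/\log^2N,\ \Delta(u,y)>p+\theta\}
\]
satisfies $\mu(\Gamma_y)\le e^{-(C+\theta)N}$ for all $y$ and large $N$. Lemma~\ref{lem:sphere} gives $\PP((\xi,Y)\in\Gamma)=o(1)$. Moreover,
\[
\E|O(\xi)|\le2N\exp\bigl(-\sqrt{\log N}/(2\sigma_x^2)\bigr)=o(N/\log^2N),
\]
so $|O(\xi)|\le N/\log^2N$ with probability tending to one. As $\Delta\le1$, we conclude that $\E\Delta(\xi,Y)\le p+\theta+o(1)$. Finally, since $n=O(\log N)$,
\[
1-p\ge\Bigl(1-\frac{h'}{N-n}\Bigr)^n=\exp(-C_\theta n/\log N)+o(1).
\]
Eq.~\eqref{eq:adv} now gives
\[
\Err_k^*\ge\tfrac12\exp(-C_\theta n/\log N)-\theta/2-o(1).
\]
Letting $\theta\downarrow0$ proves part (c). Together with Appendix~\ref{app:apply}, this proves Theorem~\ref{thm:many}, and hence Theorem~\ref{thm:one}. \qed

\subsection{Lower bound in Theorem~\ref{thm:rate}}

Let $n$ be fixed and $\max(4,n+1)\le k=o(N)$. Fix $C'>C$, and put $h=k-n$ and $M=\lambda e^{C'N/h}$. Then $(\lambda/M)^h=e^{-C'N}$. Choose a constant $A$ such that
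\[
\PP(|m|>A)+n\,\PP(|\xi_1|>A)\le1/4 .
\]
Fix $\mu\in\M_k$ and a rule $D$. Let $Y=\xi+m\one+z$, so that $Y$ and $Y^{L\leftarrow\xi}$ are the target-absent and target-present measurements. We may assume $\PP(Y^{L\leftarrow\xi}\in D)\ge3/4$, since otherwise the error exceeds $1/8$.

For each $y$ and $L$, define
\[
D_L(y)=\{v\in[-A,A]^L:\ y^{L\leftarrow v}\in D\}.
\]
This set does not depend on $y_L$. Call $L$ thin for $y$ if $\operatorname{vol}D_L(y)\le M^{-n}/10$. Let $\Gamma$ consist of the pairs $(u,y)$ for which, with $L$ chosen uniformly,
\[
\PP\bigl(L\text{ is thin for }y\text{ and }u_L\in D_L(y)\bigr)>1/5 .
\]
Suppose that $\mu(\Gamma_y)>e^{-C'N}$ for some $y$, and apply Lemma~\ref{lem:dense} to $G=\Gamma_y$. The set $L$ meets $J$ with probability at most $nh/N$. If $L$ is thin and avoids $J$, then $\nu(u_L\in D_L(y))\le1/10$. The average of the displayed probability under $\nu$ is therefore at most $nh/N+1/10$. For large $N$ this is less than $1/5$, a contradiction.

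Lemma~\ref{lem:sphere} thus applies to $\Gamma$, conditionally on $m$. For large $N$ it gives
\[
\PP\bigl(L\text{ is thin for }Y\text{ and }\xi_L\in D_L(Y)\bigr)\le1/5+o(1)\le1/4 .
\]
On the other hand, our choice of $A$ gives $\PP(|m|\le A,\ \xi_L\in D_L(Y))\ge1/2$. Hence the event
\[
\bigl\{|m|\le A,\ \ \xi_L\in[-A,A]^L,\ \ L\text{ is not thin for }Y\bigr\}
\]
has probability at least $1/4$. This event is determined by $L$, $m$, $\xi$ and $(z_j)_{j\notin L}$. Given these variables, and on this event, $Y_L$ has density at least $\varphi(3A)^n$ throughout $[-A,A]^L$. The probability of a false alarm is therefore at least $\varphi(3A)^nM^{-n}/40$. We have shown that
\[
\Err_k^*\ge\min\Bigl\{\frac18,\ \frac1{80}\Bigl(\frac{\varphi(3A)}{\lambda}\Bigr)^n\exp\Bigl(-\frac{nC'N}{k-n}\Bigr)\Bigr\}
\]
for large $N$. Since $C'>C$ was arbitrary, this bound and Appendix~\ref{app:apply} prove both assertions of Theorem~\ref{thm:rate}. \qed

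\section{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

\paragraph{Part (a).} Reveal $m$ and $\xi'$ to the observer, which cannot increase the optimal error. Given $T$ and $L$, the variables $x_j-\xi'_j-m$ are then independent. They have law $\N(0,1+\tau^2)$ at distractors and $\N(-m,\tau^2)$ at targets. The ratio of the second density to the first is at most
\[
H=\tau^{-1}\sqrt{1+\tau^2}\,e^{m^2/2}.
\]
For each $m$ we have $Hn^2/N\to0$, so Lemma~\ref{lem:plant} shows that the conditional error tends to $1/2$. Bounded convergence removes the conditioning. The law $\N(0,\Sigma_x)$ is the case $\tau^2=c_x$, with $\xi'$ a common normal shift.

\paragraph{Part (b).} Reveal $m$, and put $y=x-m\one$ and $\Omega=(\Id+\Sigma)^{-1}$. When the target is absent, $y=\xi+z$, and the law of $z$ given $y$ is $\N(\Omega y,\Id-\Omega)$. The eigenvalues of $\Sigma$ are at most $N\sigma_x^2$, so $\Id-\Omega\succeq\Sigma/(1+N\sigma_x^2)$. In particular,
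\begin{equation}\label{eq:diag}
1-\Omega_{ii}\ge\frac{\sigma_x^2}{1+N\sigma_x^2}.
\end{equation}
Placing the target at location $i$ amounts to conditioning on $z_i=-m$. By Bayes' rule, the corresponding likelihood ratio is $\Lambda_i=p_i(-m\mid y)/\varphi(m)$, where $p_i(\cdot\mid y)$ is the conditional density of $z_i$.

Let $z'$ be a conditionally independent copy of $z$ given $y$. The pair $(z_i,z'_j)$ is bivariate normal with unit variances and correlation $\Omega_{ij}$. Its density at $(-m,-m)$ is $\E[p_i(-m\mid y)p_j(-m\mid y)]$. Therefore
\[
\E\,\Lambda_i\Lambda_j=(1-\Omega_{ij}^2)^{-1/2}\exp\Bigl(\frac{m^2\Omega_{ij}}{1+\Omega_{ij}}\Bigr).
\]
For fixed $m$, this is $O(\sqrt N)$ when $i=j$, by Eq.~\eqref{eq:diag}. Since $0\preceq\Omega\preceq\Id$, we have $|\Omega_{ij}|\le1/2$ for $i\neq j$, and the expression is then $1+O(|\Omega_{ij}|)$. Also
\[
\sum_{i,j}|\Omega_{ij}|\le N(\operatorname{tr}\Omega^2)^{1/2}\le N^{3/2}.
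\]
The full likelihood ratio, $N^{-1}\sum_i\Lambda_i$, thus has mean one and variance $O(N^{-1/2})$, with a constant that depends on $m$ and $\sigma_x$ only. The conditional error tends to $1/2$ uniformly in $\Sigma$, and bounded convergence in $m$ completes the proof. \qed

\end{document}
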